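\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\begin{document}

\title{A Short Proof That There Are No Nontrivial Perfect\\
Permutation Codes in the Ulam Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kong and Hagiwara showed that a perfect permutation code in the Ulam metric is
either the whole symmetric group or a single codeword. We give a short,
self-contained proof of this theorem for all lengths $n$ and all radii $t$.
Inspecting the last entry of a permutation gives a recursive inequality for
Ulam sphere sizes. One induction then recovers the known bound that a sphere
has fewer than $n!/(n-2t)!$ elements when $0<2t<n$, and the Singleton bound
finishes the proof. No exact formula for a sphere of positive radius, and no
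numerical computation, is needed.
\end{abstract}

\section{Introduction}

Permutation codes go back to Slepian \cite{Slepian}, and they were later
adopted for flash memory, where data can be stored in the ranking of cell
charges \cite{Jiang}. A large error in one cell moves a single symbol of the
ranking to a new place. To correct such errors, Farnoud, Skachek, and
Milenkovic \cite{Farnoud} introduced codes in the Ulam metric. They also proved
a Singleton bound, by which a $t$-error correcting code of length $n>2t$ has at
most $(n-2t)!$ codewords.

Kong and Hagiwara \cite{KongHagiwara} proved that this metric admits no
nontrivial perfect permutation codes, and the result is Theorem IV.1 of Kong's
paper \cite{Kong}. The strategy there, which we keep, is to show that a perfect
code would violate the Singleton bound. The work lies in bounding the size of a
sphere. In \cite{Kong}, the radii $t=1,2,3$ are handled one at a time with the
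RSK-correspondence and the hook length formula. Larger radii use a union bound,
which is checked by computer for $t=4,5,6$ and by two inductions for $t\ge7$.
Lengths $n\le 2t+1$ receive a separate argument.

The shortest earlier route that we know passes through recent work of Sun,
Zhao, and Ge on anticodes. Their Proposition 3.5(i) in \cite{Sun} is a chain of
inequalities that contains the required sphere bound, and is stronger than it.
The chain starts from Kong's formula for radius one. Each further link couples
a random deletion with a random insertion, conditions on the entries common to
all longest increasing subsequences, and estimates the chance that the
insertion lengthens such a subsequence.

In this paper we ask one question: how little must be known about Ulam spheres
to rule out perfect codes? The answer is that it suffices to look at the last
entry of a permutation. Either that entry is $n$, or it forms an inversion with
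$n$. This gives a recursive inequality (Lemma \ref{recursion}) from which the
sphere bound follows for all radii at once. The statements are collected in
Table \ref{summary}, where $b(n,t)$ is the size of a sphere of radius $t$ in
$\mathbb{S}_n$.

\begin{table}[h!]
\caption{The steps of the proof}\label{summary}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Statement} & \textbf{Range} & \textbf{Reference}\\
\hline
$b(n,t)<b(n-1,t)+2(n-1)\,b(n-1,t-1)$ & $n\ge2$, $t\ge1$ & Lemma \ref{recursion}\\
\hline
$b(n,t)<n!/(n-2t)!$ & $0<2t<n$ & Theorem \ref{spherebound}\\
\hline
Every perfect Ulam permutation code is trivial & $n\ge1$, $t\ge0$ & Theorem \ref{nonexistence}\\
\hline
\end{tabular}
\end{table}

The two theorems are known, and our contribution is their proof through Lemma
\ref{recursion}. The idea behind that lemma has precedents. Splitting on the
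last symbols is the standard step in computing a longest common subsequence
\cite{Wagner}, and Devlin and Douhovnikoff \cite[Proposition 3]{Devlin} bound
anticodes by asking which member of an inverted pair is deleted. An exact
recurrence for sphere sizes of small radius is also mentioned in
\cite[Section III]{Kong}. We have not compared it with our inequality and do
not use it.

Section \ref{prelims} fixes notation. Section \ref{spheres} bounds the size of
a sphere, Section \ref{perfect} deduces the nonexistence theorem, and Section
\ref{conclusion} concludes. The proofs rely on no outside result.

\section{Preliminaries and Notation}\label{prelims}

Let $n\ge1$ and $t\ge0$ be integers, let $[n]:=\{1,\dots,n\}$, and let
$\mathbb{S}_n$ be the set of permutations of $[n]$. We regard
$\pi\in\mathbb{S}_n$ as the sequence $[\pi(1),\dots,\pi(n)]$ and write
$e:=[1,\dots,n]$. For a set $A$ of symbols, $\pi-A$ is the sequence left when
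the symbols in $A$ are deleted from $\pi$.

\begin{definition}[$\mathrm{d}_\circ(\sigma,\pi)$, $S(\sigma,t)$]
The \textbf{Ulam distance} between $\sigma,\pi\in\mathbb{S}_n$ is $n$ minus the
length of their longest common subsequence. Equivalently,
\[
\mathrm{d}_\circ(\sigma,\pi):=\min\{\,|A| \;:\; A\subseteq[n],\ \sigma-A=\pi-A\,\}.
\]
The \textbf{Ulam sphere} with center $\sigma$ and radius $t$ is
$S(\sigma,t):=\{\pi\in\mathbb{S}_n : \mathrm{d}_\circ(\sigma,\pi)\le t\}$.
\end{definition}

Renaming the symbols preserves distances, so every sphere of radius $t$ in
$\mathbb{S}_n$ has the same size $b(n,t):=|S(e,t)|$. Call a sequence of
distinct integers \textbf{$t$-increasing} if it can be made increasing by
deleting at most $t$ entries. Then $S(e,t)$ is the set of $t$-increasing
permutations, and any set of $n$ integers has exactly $b(n,t)$ orderings that
are $t$-increasing.

\begin{definition}[perfect code]
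A set $C\subseteq\mathbb{S}_n$ is a \textbf{$t$-error correcting code} if the
spheres $S(\sigma,t)$, $\sigma\in C$, are pairwise disjoint. It is
\textbf{perfect} if these spheres also cover $\mathbb{S}_n$. A perfect code is
\textbf{trivial} if $C=\mathbb{S}_n$ or $|C|=1$.
\end{definition}

\section{A Bound on Ulam Sphere Size}\label{spheres}

This section proves the following bound. Its proof comes after the one lemma
that it needs.

\begin{theorem}\label{spherebound}
If $0\le 2t\le n$, then
\[
b(n,t)\;\le\;\frac{n!}{(n-2t)!},
\]
and the inequality is strict if $0<2t<n$.
\end{theorem}

\begin{lemma}\label{recursion}
If $n\ge2$ and $t\ge1$, then
\[
b(n,t)\;<\;b(n-1,t)+2(n-1)\,b(n-1,t-1).
\]
\end{lemma}

\begin{proof}
Let $\pi\in\mathbb{S}_n$ be $t$-increasing. If $\pi(n)\ne n$, then $n$ precedes
the smaller symbol $\pi(n)$, so one of these two symbols must be deleted to
make $\pi$ increasing. Hence $\pi$ satisfies at least one of the following:
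\begin{enumerate}
\item[(i)] $\pi(n)=n$, and $\pi-\{n\}$ is $t$-increasing;
\item[(ii)] $\pi(n)\ne n$, and $\pi-\{n\}$ is $(t-1)$-increasing;
\item[(iii)] $\pi(n)\ne n$, and $\pi-\{\pi(n)\}$ is $(t-1)$-increasing.
\end{enumerate}
There are $b(n-1,t)$ permutations satisfying (i). There are
$(n-1)\,b(n-1,t-1)$ satisfying (ii): put $n$ in one of the first $n-1$
positions, then order the other symbols. The same number satisfy (iii): choose
$\pi(n)\in[n-1]$, then order the other symbols. The sum of the three counts is
strictly larger than $b(n,t)$, because $[1,\dots,n-2,n,n-1]$ satisfies both
(ii) and (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{spherebound}]
We use induction on $n$. If $t=0$, both sides equal $1$. If $2t=n$, the right
side is $|\mathbb{S}_n|$. These observations cover $n\le2$. Now let $t\ge1$ and
$m:=n-2t\ge1$, and note that
\begin{equation}\label{linear}
n-1\;=\;2t+(m-1)\;\le\;2t+t(m-1)\;=\;t(m+1).
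\end{equation}
Since $0\le 2(t-1)\le 2t\le n-1$, the induction hypothesis applies to both
terms in Lemma \ref{recursion}. Together with (\ref{linear}), it gives
\[
b(n,t)\;<\;\frac{(n-1)!}{(m-1)!}+2t(m+1)\,\frac{(n-1)!}{(m+1)!}
\;=\;\frac{(n-1)!}{m!}\,(m+2t)\;=\;\frac{n!}{m!}.\qedhere
\]
\end{proof}

\section{Perfect Ulam Permutation Codes Are Trivial}\label{perfect}

We now turn to the main theorem, which is proved at the end of the section.

\begin{theorem}[\cite{KongHagiwara}, \cite{Kong}]\label{nonexistence}
For all $n\ge1$ and $t\ge0$, every perfect $t$-error correcting code
$C\subseteq\mathbb{S}_n$ in the Ulam metric is trivial.
\end{theorem}

The remaining ingredient is the Singleton bound of \cite{Farnoud}. We include a
proof, in a form that also disposes of the lengths $n\le2t$.

\begin{lemma}\label{singleton}
If $C\subseteq\mathbb{S}_n$ is a $t$-error correcting code with $|C|\ge2$, then
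$2t<n$ and $|C|\le(n-2t)!$.
\end{lemma}

\begin{proof}
Fix a set $D$ of $\min\{n,2t\}$ symbols, and split it into disjoint sets $A$
and $B$ of size at most $t$. Suppose that $\sigma,\pi\in C$ satisfy
$\sigma-D=\pi-D=:w$. In each gap of $w$, including its ends, write the symbols
of $B$ as they appear in that gap in $\sigma$, followed by the symbols of $A$
as they appear in that gap in $\pi$. The resulting permutation $\tau$ satisfies
$\tau-A=\sigma-A$ and $\tau-B=\pi-B$. Thus $\tau\in S(\sigma,t)\cap S(\pi,t)$,
which forces $\sigma=\pi$.

The map $\sigma\mapsto\sigma-D$ is therefore injective on $C$, so
$2\le|C|\le(n-|D|)!$. In particular $|D|<n$, which means that $|D|=2t<n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nonexistence}]
Suppose that $C$ is perfect and nontrivial. Then $|C|\ge2$, and $t\ge1$ because
$t=0$ would give $C=\mathbb{S}_n$. Lemma \ref{singleton} shows that $0<2t<n$
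and $|C|\le(n-2t)!$. As the spheres around the codewords partition
$\mathbb{S}_n$, Theorem \ref{spherebound} yields the contradiction
\[
n!\;=\;|C|\,b(n,t)\;<\;(n-2t)!\cdot\frac{n!}{(n-2t)!}\;=\;n!.\qedhere
\]
\end{proof}

\section{Conclusion}\label{conclusion}

We asked how little must be known about Ulam spheres to rule out nontrivial
perfect permutation codes. The count in Lemma \ref{recursion} and the linear
inequality (\ref{linear}) are enough to make the Singleton bound apply, for
every length and radius.

The argument uses the fact that all spheres of a given radius have the same
size. This fails for multipermutations, and we make no claim about the question
raised in \cite{Kong} of whether nontrivial perfect multipermutation codes
exist.

\end{document}
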